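\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ut}{\underline t}
\newcommand{\uy}{\underline y}

\title{Optimal hedging of an informed broker: arbitrary impact,\\ Gaussian learning from the price, and finite-population rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker knows the drift of an asset and leaks it to his clients through his hedging. For a constant drift, a small permanent impact $b$ and clients who do not learn from the price, Bergault, Cardaliaguet and Yan showed that he should disclose everything at one date, and that this mean field control loses $O(N^{-1/2})$ against $N$ traders. We solve the problem for every $b\ge0$, both in the mean field limit and for each $N\ge b/(2a)$, where $a$ is the traders' terminal penalty. The drift may be an Ornstein--Uhlenbeck process. If its initial law is Gaussian, the traders may also observe the price net of impact, and partial disclosure can then be necessary. Every mean field optimal control loses $O(N^{-1})$. If the drift is constant or the price is observed, then for almost all values of the broker's parameters one of these controls loses $O(N^{-2})$. This order is exact when $b>0$ and the traders' mean inventory is not identically zero.
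\end{abstract}

\tableofcontents

\section{Introduction}

A broker whose hedging is visible cannot use a private signal without sharing it. Once informed, his clients pay him more fees, but they also move the price and leave him with positions to unwind. He must therefore decide how much to reveal, and when.

Games between a broker and informed clients are studied by Cartea and S\'anchez-Betancourt \cite{CS} and by Bergault and S\'anchez-Betancourt \cite{BS}. Bergault, Cardaliaguet and Rainer \cite{BCR} introduced Stackelberg mean field games (MFG) in which the leader holds the information. Our starting point is the trading model of Bergault, Cardaliaguet and Yan \cite{BCY}. There the drift is constant, and the traders learn only from the broker's execution rate. Their main result is that the broker stays silent until a deterministic critical time and then reveals the drift. The permanent impact must lie below a bound that decays exponentially with the horizon. Under a fourth moment condition, the resulting control is $C/\sqrt N$-optimal against $N$ traders.

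The problem is also one of dynamic information design. Ball \cite{Ball} characterizes the posterior variance paths that a sender can induce for a Gaussian diffusion. Bizzotto, R\"udiger and Vigier \cite{BRV} consider a receiver who has outside information and chooses when to act. A\"id, Bonesini, Callegaro and Campi \cite{ABCC} treat an ergodic linear-quadratic persuasion problem by filtering, and Gu and Zhang \cite{GZ} develop dynamic programming for the control of filtrations. We know of no work that improves the theorem of \cite{BCY}.

We improve it in three ways. First, we remove the bound on the impact and the fourth moment condition. Second, we allow a mean-reverting drift and, under a Gaussian prior, traders who observe the price net of impact. Learning from the price changes the conclusion, since all-or-nothing disclosure can then be strictly suboptimal. Third, we solve the $N$-trader problem exactly, for $N$ above an explicit threshold. The rate $N^{-1/2}$ becomes $N^{-1}$ in general. It becomes $N^{-2}$ for almost all parameters of the broker when the drift is constant or the price is observed, and we prove a matching lower bound outside trivial cases.

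Several of our tools come from earlier work. Solving the traders' mean field equation by a Riccati equation, with no restriction on the impact, follows Cardaliaguet and Lehalle \cite{CL}. That the broker's payoff is linear in the variance of the public estimate is the key observation of \cite{BCY}. Lemma \ref{lem:feas} extends Ball's variance constraint to an outside signal. Splitting a monotone control into a family of timing problems is classical (Karatzas and Shreve \cite{KS}), and we order their solutions by the integration by parts used by Quah and Strulovici \cite{QS}. What makes these tools fit together is a change of variable along the Kalman--Bucy flow.

Section \ref{sec:model} presents the model and summarizes the results. Sections \ref{sec:mfg} and \ref{sec:opt} formulate and solve the mean field problem. Section \ref{sec:finite} treats finitely many traders, and Section \ref{sec:ex} gives examples.

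\section{Mathematical Model and Main Results}\label{sec:model}

\subsection{Market Setup and Dynamics}

Fix $T>0$. The broker's information is a filtration $(\G_t)_{t\le T}$ satisfying the usual conditions and carrying a two-dimensional Brownian motion $(W,\widetilde W)$. The drift and the price follow
\[
d\mu_t=-\kappa\mu_t\,dt+\gamma\,d\widetilde W_t,\qquad
dS_t=(b\bar\nu_t+\mu_t)\,dt+\sigma\,dW_t .
\]
Here $\kappa,\gamma,b\ge0$, $\sigma>0$, $\mu_0\in L^2(\G_0)$, and $\bar\nu$ is the traders' average execution rate. We speak of a \emph{constant drift} when $\kappa=\gamma=0$. The broker can randomize: there are $\G_0$-measurable independent standard Gaussian variables $\xi_1,\xi_2,\dots$, independent of $\mu_0$.

The traders' initial inventories are i.i.d., square integrable with mean $\bar Q_0$, and jointly independent of $\G_T$. The broker's initial inventory $Q_0^B$ is deterministic. A trader with rate $\nu$ and the broker with rate $\nu^B$ have inventories
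\[
dQ_t=\nu_t\,dt,\qquad dQ^B_t=(\nu^B_t-\bar\nu_t)\,dt .
\]
Each trader observes her initial inventory, the broker's trades, and the public signal
\[
Y_t=\varepsilon\int_0^t\mu_s\,ds+\sqrt\varepsilon\,W_t,\qquad \varepsilon\ge0 .
\]
For $\varepsilon=\sigma^{-2}$, observing $Y$ amounts to observing the price net of impact, $S_t-b\int_0^t\bar\nu_s\,ds$. The model of \cite{BCY} is the case $\kappa=\gamma=\varepsilon=0$. Our theorems use the assumption
\begin{equation}\tag{H}\label{H}
\varepsilon=0,\quad\text{or}\quad \mu_0\text{ is Gaussian}.
\end{equation}

\subsection{Optimization Problems}

Let $\eta,\phi,a,\eta^B,\phi^B,a^B>0$. We use the criteria of \cite{BCY}, up to additive constants. A trader maximizes
\begin{equation}\label{eq:H}
\E\Big[\int_0^T\big\{Q_t(b\bar\nu_t+\mu_t)-\eta\nu_t^2-\phi Q_t^2\big\}dt-aQ_T^2\Big].
\end{equation}
Writing $\overline{\nu_t^2}$ for the traders' average squared rate, the broker maximizes
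\begin{equation}\label{eq:HB}
\E\Big[\int_0^T\big\{Q^B_t(b\bar\nu_t+\mu_t)+\eta\overline{\nu_t^2}-\eta^B(\nu^B_t)^2-\phi^B(Q^B_t)^2\big\}dt-a^B(Q^B_T)^2\Big].
\end{equation}

\subsection{Main Results}

The following summarizes Theorems \ref{thm:mf} and \ref{thm:N} and Proposition \ref{prop:ex}.

\begin{result}
Assume \eqref{H}, and let $b\ge0$ be arbitrary.

With infinitely many traders, the broker has an explicit optimal control. It conveys finitely many messages at deterministic dates. Each message is the current drift, possibly blurred by Gaussian noise. An exact message may be followed by a deterministic period of full transparency.

For a constant drift, the broker reveals it at a critical time $t_c$ that maximizes a function independent of $\varepsilon$, where $t_c=T$ means never. If $\varepsilon=0$, he reveals nothing earlier. If $\varepsilon>0$, there are parameters for which every optimal control reveals part of the information earlier.

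The same description holds with $N\ge b/(2a)$ traders, with modified coefficients. Every mean field optimal control is $C/N$-optimal in that game. If $\varepsilon>0$ or $\gamma=0$, then for almost every $(\eta^B,\phi^B,a^B)$ one of them is $C/N^2$-optimal. No better order is possible when $b>0$ and the traders' mean inventory is not identically zero.
\end{result}

\section{Mean Field Game and Stackelberg Problem}\label{sec:mfg}

All filtrations are augmented to satisfy the usual conditions. We write $L^2(\FF)$ for the $\FF$-progressive processes $v$ with $\|v\|^2=\E\int_0^Tv_t^2dt<\infty$.

\subsection{MFG Equilibrium of the Traders}

A \emph{public filtration} is a subfiltration $\FF=(\F_t)$ of $(\G_t)$ to which $Y$ is adapted. Its estimate of the drift and its error are
\[
m_t=\E[\mu_t\mid\F_t],\qquad P(t)=\E[(\mu_t-m_t)^2].
\]
The process $e^{\kappa t}m_t$ is a square integrable $\FF$-martingale, which we take c\`adl\`ag. Let $\FF^r$ be the filtration generated by $\FF$ and the initial inventory $Q_0$ of a representative trader.

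\begin{definition}
An MFG equilibrium for $\FF$ is a process $\nu\in L^2(\FF^r)$ that maximizes \eqref{eq:H} over $L^2(\FF^r)$ when $\bar\nu_t=\E[\nu_t\mid\F_t]$ is held fixed.
\end{definition}

By Lemma \ref{lem:mfg} below, there is exactly one.

\subsection{Stackelberg Equilibrium of the Informed Broker}

A \emph{policy} is a pair $(\FF,\nu^B)$ with $\FF$ public and $\nu^B\in L^2(\FF)$. Its payoff $H^B(\FF,\nu^B)$ is \eqref{eq:HB} evaluated at the MFG equilibrium for $\FF$, with $\overline{\nu_t^2}=\E[\nu_t^2\mid\F_t]$.

\begin{definition}
An admissible control is a process $\nu^B\in L^2((\G_t))$. Let $\FF^{\nu^B}$ be the filtration generated by $Y$ and $\int_0^\cdot\nu^B_sds$. The broker maximizes $H^B(\FF^{\nu^B},\nu^B)$ over admissible controls.
\end{definition}

Our upper bounds hold for all policies, and our optimal controls are c\`adl\`ag. The results are therefore unchanged if the traders observe the rate itself, as in \cite{BCY}.

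\section{Optimal Information Leaking Strategy}\label{sec:opt}

We first compute the traders' response and the broker's best hedge for a fixed public filtration. We then optimize the filtration. Coefficients are functions of the remaining time $\tau$. They are evaluated at $T-t$ when they multiply a process at time $t$.

\subsection{Explicit Solution of a Linear Forward--Backward Equation}

For $\tilde b\in\mathbb R$ and $\tilde a\ge0$, consider
\begin{equation}\label{eq:gh}
g'=\frac\phi\eta+\frac{\tilde b}{2\eta}g-g^2,\quad g(0)=\frac{\tilde a}\eta;\qquad
h'=\frac1{2\eta}+\Big(\frac{\tilde b}{2\eta}-g-\kappa\Big)h,\quad h(0)=0 .
\end{equation}
The first right-hand side is nonnegative at $g=0$ and negative for large $g$. So $g$ and $h$ exist and are analytic on $[0,\infty)$, with $g\ge0$, and $h>0$ on $(0,\infty)$.

\begin{lemma}\label{lem:lin}
Let $\mathbb H=(\mathcal H_t)$ be a filtration, let $x_0\in L^2(\mathcal H_0)$, and let $e^{\kappa t}m_t$ be a square integrable $\mathbb H$-martingale. The equation
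\begin{equation}\label{eq:lin}
2\eta v_t=\E\Big[\int_t^T(m_s+\tilde bv_s-2\phi x_s)\,ds-2\tilde ax_T\,\Big|\,\mathcal H_t\Big],\qquad x_t=x_0+\int_0^tv_s\,ds,
\end{equation}
has a unique solution in $L^2(\mathbb H)$. It is given by the feedback $v=hm-gx$.
\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to the differential of a square integrable martingale. Equation \eqref{eq:lin} says that $v$ has a version with
\[
2\eta\,dv\simeq-(m+\tilde bv-2\phi x)\,dt,\qquad \eta v_T=-\tilde ax_T .
\]
For any $v\in L^2(\mathbb H)$, put $u=v-(hm-gx)$. By \eqref{eq:gh},
\[
d(hm-gx)\simeq-\frac1{2\eta}(m+\tilde bv-2\phi x)\,dt-\Big(g-\frac{\tilde b}{2\eta}\Big)u\,dt .
\]
So the feedback, for which $u=0$, is a solution. Conversely, any solution has $du\simeq(g-\tilde b/(2\eta))u\,dt$ and $u_T=0$. After multiplication by an integrating factor, $u$ is a martingale that vanishes at $T$. Hence $u=0$.
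\end{proof}

\subsection{Optimal Control of the Representative Trader}

From now on, $g$ and $h$ correspond to $(\tilde b,\tilde a)=(b,a)$. Let $g^\circ$ correspond to $(0,a)$, and set $\Gamma(t)=\exp(-\int_0^tg^\circ(T-s)ds)$.

\begin{lemma}\label{lem:mfg}
For every $b\ge0$ and every public filtration, the unique MFG equilibrium is
\begin{equation}\label{eq:eq}
\nu_t=\bar\nu_t+(Q_0-\bar Q_0)\Gamma'(t),\qquad \bar\nu=hm-gq,\qquad q_t=\bar Q_0+\int_0^t\bar\nu_s\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\bar\nu$, the criterion \eqref{eq:H} is strictly concave. Since $\E[\mu_s\mid\F^r_s]=m_s$, optimality is equivalent to
\[
2\eta\nu_t=\E\Big[\int_t^T(m_s+b\bar\nu_s-2\phi Q_s)\,ds-2aQ_T\,\Big|\,\F_t^r\Big].
\]
In equilibrium $\E[Q_s\mid\F_s]=q_s$, because $Q_0$ is independent of $\F_T$. Conditioning on $\F_t$ shows that $\bar\nu$ solves \eqref{eq:lin} in $\FF$ with parameters $(b,a)$. By subtraction, $\nu-\bar\nu$ solves it in $\FF^r$ with parameters $(0,a)$, with $m=0$ and $x_0=Q_0-\bar Q_0$. Lemma \ref{lem:lin} gives \eqref{eq:eq}. Conversely, the sum of these two solutions satisfies the optimality condition and has conditional mean $\bar\nu$.
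\end{proof}

\subsection{Optimal Hedging for a Given Public Filtration}

Let $A,D,\beta,F,\zeta$ solve
\begin{equation}\label{eq:sys}
\begin{aligned}
A'&=\phi^B-A^2/\eta^B,\\
D'&=-(g+A/\eta^B)D-(b+2A)g,\\
\beta'&=1+(b+2A+D)h-(\kappa+A/\eta^B)\beta,\\
F'&=\eta g^2+D^2/(4\eta^B)+gD-2gF,\\
\zeta'&=-2\eta gh+D\beta/(2\eta^B)+(2F-D)h+g\beta-(g+\kappa)\zeta,
\end{aligned}
\end{equation}
with $A(0)=a^B$ and all other initial values zero. The function $A$ stays positive and bounded, and the other equations are successively linear. So the solution is global and analytic. Define
\[
w=\eta h^2+\frac{\beta^2}{4\eta^B}+(\zeta-\beta)h,\qquad \omega(t)=w(T-t),\qquad U(\tau)=\int_0^\tau w(s)\,ds .
\]
Since $h=\tau/(2\eta)+O(\tau^2)$, $\beta=\tau+O(\tau^2)$ and $\zeta=O(\tau^2)$, we have
\begin{equation}\label{eq:small}
w(\tau)=\frac14\Big(\frac1{\eta^B}-\frac1\eta\Big)\tau^2+O(\tau^3).
\end{equation}
Write $p_t=Q_0^B+\int_0^t(\nu^B_s-\bar\nu_s)ds$. The broker's feedback will be
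\begin{equation}\label{eq:fb}
\nu^B_t=\Lambda(t,p_t,q_t,m_t):=\frac{-2Ap_t+Dq_t+\beta m_t}{2\eta^B}.
\end{equation}
Finally, let $\Phi_t$ be the flow on $[0,\infty)$ of the Kalman--Bucy equation
\begin{equation}\label{eq:KB}
\dot x=\gamma^2-2\kappa x-\varepsilon x^2,
\end{equation}
and put $\bar P(t)=\Phi_t(\Var\mu_0)$.

\begin{lemma}\label{lem:ver}
There is a constant $H_0$ such that every policy satisfies
\begin{equation}\label{eq:ver}
H^B(\FF,\nu^B)=H_0+I(P)-\eta^B\|\nu^B-\Lambda(\cdot,p,q,m)\|^2,\qquad I(P):=\int_0^T\omega(t)\big(\bar P(t)-P(t)\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
Set $V(\tau,p,q,m)=-Ap^2+Dpq+Fq^2+\beta pm+\zeta qm$. With $\bar\nu=hm-gq$, comparison of coefficients shows that \eqref{eq:sys} and the definition of $w$ amount to the polynomial identity
\begin{equation}\label{eq:HJ}
\partial_\tau V+wm^2=p(b\bar\nu+m)+\eta\bar\nu^2-\phi^Bp^2+\frac{V_p^2}{4\eta^B}+(V_q-V_p)\bar\nu-\kappa mV_m .
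\end{equation}
In \eqref{eq:HB} we may replace $\mu_t$ by $m_t$, since $p$ is $\FF$-adapted. Moreover $\overline{\nu^2}=\bar\nu^2+\Var(Q_0)\Gamma'^2$.

Apply the product rule to $V(T-t,p_t,q_t,m_t)$, which is affine in $m_t$ and equals $-a^Bp_T^2$ at time $T$. The suprema of $|p|$ and $|q|$ are square integrable, so the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality. Using \eqref{eq:HJ} and completing the square in $\nu^B$ gives
\[
H^B=V(T,Q^B_0,\bar Q_0,\E\mu_0)+\eta\Var(Q_0)\int_0^T\Gamma'^2dt+\int_0^T\omega(t)\E[m_t^2]\,dt-\eta^B\Big\|\nu^B-\frac{V_p}{2\eta^B}\Big\|^2 .
\]
It remains to write $\E[m_t^2]=\E[\mu_t^2]-P(t)$.
\end{proof}

The broker has no channel other than his trades. The next lemma shows that he needs none.

\begin{lemma}\label{lem:impl}
Let $\FF$ be public, and define $\nu^B$ by \eqref{eq:fb}. Then $\nu^B$ is admissible and $\E[\mu_t\mid\F_t^{\nu^B}]=m_t$ for $t<T$. In particular, the control $\nu^B$ earns $H_0+I(P)$.
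\end{lemma}

\begin{proof}
The function $K=b+2A+D$ satisfies $K(0)>0$ and
\[
K'=2\phi^B+bA/\eta^B-(g+A/\eta^B)K .
\]
Hence $K>0$, and the equation for $\beta$ gives $\beta>0$ on $(0,\infty)$.

The feedback defines a c\`adl\`ag process in $L^2(\FF)$, so $\FF^{\nu^B}\subset\FF$. Both $\nu^B$ and $r=p+q=Q^B_0+\bar Q_0+\int_0^\cdot\nu^B_sds$ are adapted to $\FF^{\nu^B}$. For $t<T$,
\[
m_t=\beta^{-1}\big(2\eta^B\nu^B_t+2A(r_t-q_t)-Dq_t\big).
\]
Substituting this into $q'=hm-gq$ gives a linear ordinary differential equation for $q$ with an $\FF^{\nu^B}$-adapted source. So $q$, and then $m$, are $\FF^{\nu^B}$-adapted on $[0,T)$. The tower property concludes the proof.
\end{proof}

\subsection{Optimal Control of the Informed Broker}

It remains to maximize $I(P)$. The broker cannot prevent the traders from filtering $Y$, and this constrains $P$.

\begin{lemma}\label{lem:feas}
For every public filtration, $P(0)\le\Var\mu_0$, and $P(t)\le\Phi_{t-s}(P(s))$ for $s\le t$.
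\end{lemma}

\begin{proof}
The first bound is clear. For the second, put $\pi(t)=\Phi_{t-s}(P(s))$ and consider the $\FF$-adapted estimator
\[
d\hat\mu_t=-\kappa\hat\mu_t\,dt+\pi(t)(dY_t-\varepsilon\hat\mu_t\,dt),\qquad \hat\mu_s=m_s .
\]
Its error $e=\mu-\hat\mu$ satisfies $de=-(\kappa+\varepsilon\pi)e\,dt+\gamma\,d\widetilde W-\sqrt\varepsilon\,\pi\,dW$. So $\E[e_t^2]$ solves the linear equation
\[
f'=-2(\kappa+\varepsilon\pi)f+\gamma^2+\varepsilon\pi^2,\qquad f(s)=P(s).
\]
The function $\pi$ solves it too. Therefore $P(t)\le\E[e_t^2]=\pi(t)$.
\end{proof}

We straighten this constraint by transporting the error to time $T$ along the flow. Put
\[
y_P(t)=\Phi_{T-t}(P(t)),\qquad \uy(t)=\Phi_{T-t}(0),\qquad \bar y=\bar P(T).
\]
By Lemma \ref{lem:feas}, $y_P$ is nonincreasing and $\uy\le y_P\le\bar y$. The function $\uy$ is zero if $\gamma=0$, and decreases strictly to zero if $\gamma>0$. For $y\in[0,\bar y]$, define
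\[
\ut(y)=\min\{t\in[0,T]:\uy(t)\le y\},\qquad t_P(y)=\inf\{t:y_P(t)\le y\}\wedge T .
\]
Thus $t_P(y)\in[\ut(y),T]$ is the date at which the level $y$ is disclosed.

Let $\Pi(t,\cdot):[\uy(t),\bar y]\to[0,\bar P(t)]$ be the inverse of $\Phi_{T-t}$. Then $\Pi(\cdot,y)$ solves \eqref{eq:KB} on $[\ut(y),T]$ with terminal value $y$. Consequently
\begin{equation}\label{eq:k}
k(t,y):=\partial_y\Pi(t,y)=\exp\Big(2\int_t^T\big(\kappa+\varepsilon\Pi(s,y)\big)ds\Big)\ge1 .
\end{equation}
The gain from disclosing the level $y$ at date $t$, and the latest best date for doing so, are
\[
G(t,y)=\int_t^T\omega(s)k(s,y)\,ds,\qquad \theta(y)=\max\Big(\operatorname*{arg\,max}_{t\in[\ut(y),T]}G(t,y)\Big).
\]
Since $\omega$ is analytic, the set $\{t\in(0,T):\omega(t)>0\}$ has finitely many components, possibly none. We list them in increasing order as $(l_j,r_j)$, $1\le j\le J$, and put $l_{J+1}=T$.

\begin{theorem}\label{thm:mf}
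Assume \eqref{H}, and let $b\ge0$.
\begin{enumerate}
\item[(i)] The broker's value is $H_0+\int_0^{\bar y}G(\theta(y),y)\,dy$, and no policy earns more. A control is optimal if and only if it satisfies \eqref{eq:fb} and $t_P(y)$ maximizes $G(\cdot,y)$ on $[\ut(y),T]$ for almost every $y$.
\item[(ii)] There are deterministic $u_j\in[l_j,r_j]$ and $s_j\in[0,\infty]$ with the following property. Let $\FF^*$ be generated by $Y$, by the messages $\mu_{l_j}+s_j\xi_j$ sent at the dates $l_j$, and by the observation of $\mu_t$ for $t\in(l_j,u_j]$. Here $s_j=\infty$ means that no message is sent. Then the feedback \eqref{eq:fb} for $\FF^*$ is an optimal control. Moreover, $s_j=0$ if $u_j>l_j$, and $s_j\in\{0,\infty\}$ if $\varepsilon=0$.
\item[(iii)] Suppose that the drift is constant and $\Var\mu_0>0$. Then $u_j=l_j$ for all $j$, and the drift is revealed exactly at a date
\[
t_c\in\operatorname*{arg\,max}_{t\in[0,T]}U(T-t),
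\]
where $t_c=T$ means never. All earlier messages are noisy, and there are none if $\varepsilon=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: upper bound.} For any public filtration, $\bar P(t)-P(t)=\int_{y_P(t)}^{\bar y}k(t,y)\,dy$. Since $y_P$ is nonincreasing, Fubini's theorem gives
\begin{equation}\label{eq:layer}
I(P)=\int_0^{\bar y}G(t_P(y),y)\,dy\le\int_0^{\bar y}G(\theta(y),y)\,dy .
\end{equation}
By Lemmas \ref{lem:ver} and \ref{lem:impl}, parts (i) and (ii) follow once we attain this bound with a filtration of the stated form.

\emph{Step 2: $\theta$ is nonincreasing.} Let $y'<y$, and suppose that $s=\theta(y')<t=\theta(y)$. Then $s\ge\ut(y')\ge\ut(y)$, so both dates are feasible for both levels. As $s$ is the largest maximizer for $y'$,
\[
\Psi(u):=\int_s^u\omega(v)k(v,y')\,dv>0\qquad\text{for }u\in(s,T].
\]
By \eqref{eq:k}, the ratio $R=k(\cdot,y)/k(\cdot,y')$ satisfies
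\begin{equation}\label{eq:R}
R\ge1,\qquad -R'=2\varepsilon\big(\Pi(\cdot,y)-\Pi(\cdot,y')\big)R\ge2\varepsilon(y-y').
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:ibp}
G(s,y)-G(t,y)=R(t)\Psi(t)-\int_s^t\Psi R'\,du .
\end{equation}
The right-hand side is positive, which contradicts the optimality of $t$.

\emph{Step 3: the optimal error.} Define
\[
y^*(t)=\inf\{y\in[0,\bar y]:\theta(y)\le t\}\wedge\bar y,\qquad P^*(t)=\Pi(t,y^*(t)).
\]
The function $y^*$ is nonincreasing, and $y^*\ge\uy$ because $\theta\ge\ut$. By Step 2, the set $\{y:\theta(y)\le t\}$ differs from $[y^*(t),\bar y]$ by at most one point. So $I(P^*)$ equals the right-hand side of \eqref{eq:layer}.

We now describe $P^*$. If $\theta(y)<T$, then $\omega>0$ immediately to the right of $\theta(y)$, by the definition of $\theta$ and analyticity. Hence $\theta(y)\in[l_j,r_j)$ for some $j$. If $\theta(y)\in(l_j,r_j)$, then $\theta(y)=\ut(y)$, since otherwise a slightly earlier date would be better. This forces $\gamma>0$. In that case, take $t\in(l_j,\theta(y))$ and $z=\uy(t)>y$. Then $t=\ut(z)\le\theta(z)\le\theta(y)$, so $\theta(z)\in(l_j,r_j)$ and therefore $\theta(z)=t$. It follows that $P^*(t)=0$.

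Let
\[
u_j=\sup\Big(\{l_j\}\cup\big(\theta([0,\bar y])\cap(l_j,r_j)\big)\Big).
\]
We have shown that $P^*=0$ on $(l_j,u_j)$. The function $\theta$ takes no value in $[0,l_1)$ or in $(u_j,l_{j+1})$. Thus $P^*=\bar P$ on $[0,l_1)$, and $P^*$ solves \eqref{eq:KB} on $(u_j,l_{j+1})$. All jumps of $P^*$ are downward, so it has no jump at $u_j$ when $u_j>l_j$.

\emph{Step 4: the messages.} Put $P^*(0-)=\Var\mu_0$. Set $s_j=0$ if $P^*(l_j+)=0$. Otherwise define $s_j$ by
\[
\frac1{s_j^2}=\frac1{P^*(l_j+)}-\frac1{P^*(l_j-)} .
\]

Suppose first that $\mu_0$ is Gaussian. We use the Kalman--Bucy theorem \cite[Chapters 10--12]{LS}: if the conditional law of $\mu_s$ is Gaussian with deterministic variance $x\ge0$, and only $Y$ is observed during $(s,t]$, then the conditional law of $\mu_t$ is Gaussian with variance $\Phi_{t-s}(x)$. The message at $l_j$ keeps the conditional law Gaussian and adds $s_j^{-2}$ to its precision. Transparency keeps the variance at zero. By induction on $j$, the error of $\FF^*$ equals $P^*$ almost everywhere.

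Suppose next that $\varepsilon=0$. Then $G$ does not depend on $y$. If $P^*$ jumps at $l_j$, some level $y\ge\uy(l_j)$ has $\theta(y)=l_j$. The feasible interval of the level $\uy(l_j)$ is contained in that of $y$ and contains $l_j$. So this level also has best date $l_j$, and $P^*(l_j+)=0$. Thus $s_j\in\{0,\infty\}$. Before the first message, the error is $\bar P$. If the last observation of the drift was at time $u$, then $m_t=e^{-\kappa(t-u)}\mu_u$, with error $\Phi_{t-u}(0)$. The error of $\FF^*$ is again $P^*$ almost everywhere, whatever the law of $\mu_0$.

\emph{Step 5: constant drift.} Here $\ut=0$, so $u_j=l_j$ and $\theta$ takes finitely many values. Being monotone, it equals a constant $t_c$ on some interval $(0,y_0]$. Since $k(\cdot,0)=1$, letting $y\downarrow0$ shows that $t_c$ maximizes $G(t,0)=U(T-t)$. Finally, $y^*\ge y_0$ before $t_c$, and $y^*=0$ from $t_c$ on. This proves (iii).
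\end{proof}

For $\kappa=\gamma=\varepsilon=0$, the estimate $m_t$ equals $\E\mu_0$ before $t_c$ and $\mu_0$ afterwards, so \eqref{eq:fb} is piecewise analytic. This is the mean field conclusion of \cite{BCY}, now for every $b\ge0$.

\section{Stackelberg Problem with Finitely Many Traders}\label{sec:finite}

\subsection{Nash Equilibrium of the Traders and Problem of the Broker}

Fix a public filtration $\FF$. As in \cite{BCY}, trader $n$ chooses $\nu^n\in L^2(\FF^n)$, where $\FF^n$ is generated by $\FF$ and $Q_0^n$. The averages in \eqref{eq:H} and \eqref{eq:HB} are now empirical averages over the $N$ traders. In a Nash equilibrium, each $\nu^n$ maximizes \eqref{eq:H} with the other processes held fixed.

For $N\ge b/(2a)$, Lemma \ref{lem:nash} below gives a unique equilibrium. Let $H^{N,B}(\FF,\nu^B)$ be the broker's resulting payoff. The loss of an admissible control is
\[
\mathcal L_N(\nu^B)=\sup_{v\text{ admissible}}H^{N,B}(\FF^v,v)-H^{N,B}(\FF^{\nu^B},\nu^B).
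\]

\subsection{Statement of the Main Result}

Put $\delta=1/N$. Let $g_\delta,h_\delta$ solve \eqref{eq:gh} with
\[
(\tilde b,\tilde a)=\big(b(1-\delta),a_\delta\big),\qquad a_\delta=a-b\delta/2 .
\]
An index $\delta$ marks the objects of Section \ref{sec:opt} built from $g_\delta,h_\delta$. The coefficient $b$ in \eqref{eq:sys} is left unchanged, and $\delta=0$ is the mean field case. The coefficients are jointly analytic in $(\tau,\delta)$, and \eqref{eq:small} holds for each $\delta$.

We call the parameters \emph{regular} if $\eta^B\ne\eta$ and all zeros of $w$ in $(0,\infty)$ are simple. This condition does not involve $T$, $\varepsilon$, $\gamma$ or the initial laws. Below, $c$ and $C$ denote positive constants independent of $N$.

\begin{theorem}\label{thm:N}
Assume \eqref{H}, and let $b\ge0$ and $N\ge b/(2a)$.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:mf} holds for the $N$-trader problem, with $g_\delta,h_\delta$ in place of $g,h$ and a different constant $H_0$.
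\item[(ii)] Every mean field optimal control satisfies $\mathcal L_N\le C/N$.
\item[(iii)] Suppose that the parameters are regular, and that $\varepsilon>0$ or $\gamma=0$. Then some mean field optimal control, independent of $N$, satisfies $\mathcal L_N\le C/N^2$. For every $(\eta,\phi,a,b,\kappa)$, regularity holds for Lebesgue-almost every $(\eta^B,\phi^B,a^B)$.
\item[(iv)] Suppose that $b>0$. Every mean field optimal control for which $q\not\equiv0$ satisfies $\mathcal L_N\ge c/N^2$ for all large $N$.
\end{enumerate}
\end{theorem}

By \eqref{eq:eq}, $q\equiv0$ only if $\bar Q_0=0$ and $m=0$ on $[0,T)$. The proof of the theorem uses three lemmas, which are proved in the next subsection.

\begin{lemma}\label{lem:nash}
Let $N\ge b/(2a)$. For every public filtration, the unique Nash equilibrium is
\[
\nu^n_t=(q^\delta)'_t+(Q_0^n-\bar Q_0)\Gamma_\delta'(t),\qquad (q^\delta)'=h_\delta m-g_\delta q^\delta,\qquad q^\delta_0=\bar Q_0,
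\]
where $\Gamma_\delta$ is defined like $\Gamma$, with $a_\delta$ in place of $a$.
\end{lemma}

\begin{lemma}\label{lem:stab}
Assume that the parameters are regular. The following bounds hold for all small $\delta$.
\begin{enumerate}
\item[(a)] If $\varepsilon=\gamma=0$, so that $G_\delta$ depends only on $t$, there is a maximizer $t_c$ of $G_0$, independent of $\delta$, with $\max_{[0,T]} G_\delta-G_\delta(t_c)\le C\delta^2$.
\item[(b)] If $\varepsilon>0$, then $\int_0^{\bar y}|\theta_\delta-\theta_0|\,dy\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gen}
If $\eta^B=\eta$, then $w>0$ on $(0,\infty)$. For every $(\eta,\phi,a,b,\kappa)$, almost every $(\eta^B,\phi^B,a^B)$ is regular.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:N}]
(i) Let $\chi=N^{-1}\sum_nQ^n_0-\bar Q_0$ and $p^\delta=Q_0^B+\bar Q_0+\int_0^\cdot\nu^B_sds-q^\delta$. By Lemma \ref{lem:nash}, the average rate is $(q^\delta)'+\chi\Gamma_\delta'$, and the broker's inventory is $p^\delta-\chi(\Gamma_\delta-1)$. The variables $Q_0^n-\bar Q_0$ are centered and independent of $\G_T$. Since \eqref{eq:HB} is quadratic, they contribute only a constant that does not depend on the policy. The proof of Lemma \ref{lem:ver} therefore gives
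\begin{equation}\label{eq:verN}
H^{N,B}(\FF,\nu^B)=H_{0,N}+I_\delta(P)-\eta^B\|\nu^B-\Lambda_\delta(\cdot,p^\delta,q^\delta,m)\|^2 .
\end{equation}
The proofs of Lemma \ref{lem:impl} and Theorem \ref{thm:mf} use only that $g$ and $h$ are analytic and nonnegative, so they apply unchanged.

(ii) Let $\hat\nu^B$ be mean field optimal, with filtration $\FF$, estimate $m$ and error $P$. Then $\hat\nu^B=\Lambda_0(\cdot,p^0,q^0,m)$. By variation of constants, $q^\delta$ and $(q^\delta)'$ are smooth functions of $\delta$ with values in $L^2(\FF)$. Also $p^\delta-p^0=q^0-q^\delta$. So the squared norm in \eqref{eq:verN} is $O(\delta^2)$, and
\begin{equation}\label{eq:loss}
\mathcal L_N(\hat\nu^B)=\max I_\delta-I_\delta(P)+O(\delta^2),
\end{equation}
where the maximum is over errors of public filtrations. These errors lie between $0$ and $\bar P$, so $|I_\delta-I_0|\le C\delta$ uniformly. Since $P$ maximizes $I_0$, (ii) follows.

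(iii) If $\varepsilon=\gamma=0$, use the control that reveals the drift at the date $t_c$ of Lemma \ref{lem:stab}(a), and nothing before. It is mean field optimal by Theorem \ref{thm:mf}(i). Its loss is $O(\delta^2)$ by \eqref{eq:layer} and \eqref{eq:loss}.

If $\varepsilon>0$, use the control of Theorem \ref{thm:mf}(ii). The date $\theta_0(y)$ maximizes $G_0(\cdot,y)$, and $|\partial_t(G_\delta-G_0)|\le C\delta$. Hence
\[
\max I_\delta-I_\delta(P)=\int_0^{\bar y}\big(G_\delta(\theta_\delta(y),y)-G_\delta(\theta_0(y),y)\big)dy\le C\delta\int_0^{\bar y}|\theta_\delta-\theta_0|\,dy .
\]
This is $O(\delta^2)$ by Lemma \ref{lem:stab}(b). In both cases, enlarging $C$ covers the finitely many remaining values of $N$. The last assertion of (iii) is part of Lemma \ref{lem:gen}.

(iv) Keep the notation of (ii), and let $z=\partial_\delta q^\delta|_{\delta=0}$, so that $z_0=0$. Equation \eqref{eq:lin} for $q^\delta$ can be written as
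\[
2\eta(q^\delta)'_t=\E\Big[\int_t^T\big(m_s+b(q^\delta)'_s-2\phi q^\delta_s\big)ds-2aq^\delta_T\,\Big|\,\F_t\Big]+b\delta q_t^\delta .
\]
If $z$ were zero, differentiation at $\delta=0$ would give $bq^0=0$. Hence $\|z\|>0$.

Consider the quadratic functional $\mathcal J_\delta=H^{N,B}(\FF,\cdot)$ on $L^2(\FF)$, and its mean field counterpart $\mathcal J_0$. By \eqref{eq:ver}, the derivative of $\mathcal J_0$ at $\hat\nu^B$ vanishes. Put $\Delta=q^\delta-q^0$. Differentiating \eqref{eq:HB} in the direction $z'$ and subtracting the same expression for $\delta=0$, we obtain
\begin{align*}
\mathcal J_\delta'(\hat\nu^B)[z']&=\E\Big[\int_0^Tz_t(b\Delta'_t+2\phi^B\Delta_t)\,dt+2a^Bz_T\Delta_T\Big]\\
&=\delta\Big(2\phi^B\|z\|^2+\big(\tfrac b2+2a^B\big)\E[z_T^2]\Big)+O(\delta^2).
\end{align*}
By (i), no policy earns more than the $N$-trader value. So for every $s>0$,
\[
\mathcal L_N(\hat\nu^B)\ge\mathcal J_\delta(\hat\nu^B+s\delta z')-\mathcal J_\delta(\hat\nu^B)\ge s\delta^2\big(2\phi^B\|z\|^2-Cs-C\delta\big).
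\]
Fixing a small $s$ proves (iv).
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:nash}, \ref{lem:stab} and \ref{lem:gen}}

\begin{proof}[Proof of Lemma \ref{lem:nash}]
The impact of trader $n$ on her own payoff is $b\delta\int_0^TQ^n\nu^ndt=\frac{b\delta}2\big((Q_T^n)^2-(Q_0^n)^2\big)$. It replaces $a$ by $a_\delta\ge0$, so her criterion is strictly concave. Put $v^i_t=\E[\nu^i_t\mid\F_t]$. By independence, $\E[\nu_t^i\mid\F_t^n]=v_t^i$ for $i\neq n$. The Nash conditions are therefore
\begin{equation}\label{eq:nash}
2\eta\nu^n_t=\E\Big[\int_t^T\Big(m_s+b\delta\sum_{i\ne n}v^i_s-2\phi Q^n_s\Big)ds-2a_\delta Q^n_T\,\Big|\,\F^n_t\Big].
\end{equation}
Let $v=\delta\sum_nv^n$. Conditioning on $\F_t$, averaging over $n$ and subtracting give three instances of \eqref{eq:lin}, all with $\tilde a=a_\delta$:
\begin{itemize}
\item $v$ solves it with $\tilde b=b(1-\delta)$, source $m$ and $x_0=\bar Q_0$;
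\item $v^n-v$ solves it with $\tilde b=-b\delta$, zero source and $x_0=0$;
\item $\nu^n-v^n$ solves it in $\FF^n$ with $\tilde b=0$, zero source and $x_0=Q_0^n-\bar Q_0$.
\end{itemize}
Lemma \ref{lem:lin} gives $v^n=v$ and the stated formula. Conversely, adding the first and third equations shows that this formula satisfies \eqref{eq:nash}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
By \eqref{eq:small}, the function $f_\delta(t)=\omega_\delta(t)/(T-t)^2$ is analytic in $(t,\delta)$ up to $t=T$. By regularity, for small $\delta$ we have on $[0,T]$
\begin{equation}\label{eq:reg}
|f_\delta|+|f_\delta'|\ge c,\qquad |f_\delta(T)|\ge c,\qquad |f_\delta-f_0|\le C\delta .
\end{equation}

(a) Let $Z$ be the finite set formed by $0$, $T$ and the zeros of $f_0$. The set where $\omega_\delta\omega_0<0$ is contained in $\{|f_0|\le C\delta\}$. It has measure $O(\delta)$, and $\omega_\delta=O(\delta)$ on it. So between consecutive points of $Z$, the function $G_\delta$ is monotone up to an error $O(\delta^2)$. Hence
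\[
\max_{[0,T]}G_\delta\le\max_ZG_\delta+C\delta^2 .
\]
The finitely many functions $\delta\mapsto G_\delta(t)$, $t\in Z$, are analytic near $0$. One of them is therefore the largest on a whole interval $[0,\delta_0]$. The corresponding date is the required $t_c$.

(b) We claim that there is a constant $M$ such that, for $\{\delta_1,\delta_2\}=\{0,\delta\}$,
\begin{equation}\label{eq:claim}
y'\le y-M\delta\quad\Longrightarrow\quad\theta_{\delta_1}(y)\le\theta_{\delta_2}(y')+C\delta .
\end{equation}
Put $t=\theta_{\delta_1}(y)$ and $s=\theta_{\delta_2}(y')$. We may assume that $s<t$. Then $[s,t]$ is feasible for both levels.

Optimality of $s$ gives $f_{\delta_2}(s)\ge0$. If $t<T$, optimality of $t$ and \eqref{eq:reg} give $f_{\delta_1}(t)=0$ and $f_{\delta_1}'(t)\ge c$. If $t=T$, they give $f_{\delta_1}(t)\le-c$. So there is $L\in(0,T)$, independent of $\delta,y,y'$, such that
\[
f_{\delta_1}(s)\le-\tfrac c2(t-s)\qquad\text{whenever }t-s\le L .
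\]
In that case the last bound in \eqref{eq:reg} yields $t-s\le C\delta$.

Suppose instead that $t-s>L$. The function $\Psi(u)=\int_s^u\omega_{\delta_2}(v)k(v,y')dv$ is nonnegative on $[s,T]$. The integral $\int_s^{s+L}|\Psi|\,du$ is a continuous function of $(\delta_2,s,y')$ on the compact set
\[
0\le\delta_2\le\delta_0,\qquad 0\le s\le T-L,\qquad \uy(s)\le y'\le\bar y .
\]
It does not vanish there, because $\omega_{\delta_2}$ has finitely many zeros. So it is at least some $c_1>0$. By \eqref{eq:R} and \eqref{eq:ibp},
\[
0\ge G_{\delta_1}(s,y)-G_{\delta_1}(t,y)\ge G_{\delta_2}(s,y)-G_{\delta_2}(t,y)-C\delta\ge(2\varepsilon c_1M-C)\delta .
\]
This is impossible for large $M$, which proves \eqref{eq:claim}.

For $y\in[M\delta,\bar y-M\delta]$, the claim and the monotonicity of $\theta_0$ give
\[
|\theta_\delta(y)-\theta_0(y)|\le\theta_0(y-M\delta)-\theta_0(y+M\delta)+C\delta .
\]
Since $\theta_0$ and $\theta_\delta$ take values in $[0,T]$, integration in $y$ proves (b).
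\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
Let $\eta^B=\eta$, and put $\tilde D=D+2\eta g$ and $\tilde\beta=\beta-2\eta h$. Equations \eqref{eq:gh} and \eqref{eq:sys} give
\begin{gather*}
\tilde D'=2\phi-(g+A/\eta)\tilde D,\qquad \tilde\beta'=h\tilde D-(\kappa+A/\eta)\tilde\beta,\qquad F'=\frac{\tilde D^2}{4\eta}-2gF,\\
\zeta'=\frac{\tilde D\tilde\beta}{2\eta}+2hF-(g+\kappa)\zeta,\qquad w=\frac{\tilde\beta^2}{4\eta}+\zeta h .
\end{gather*}
We have $\tilde D(0)=2a>0$ and $\tilde\beta(0)=F(0)=\zeta(0)=0$. So $\tilde D,\tilde\beta,F,\zeta$ and $w$ are successively positive on $(0,\infty)$.

Now restrict the broker's parameters to a ray $(\eta^B,\phi^B,a^B)=\lambda(\eta,\phi_1,a_1)$, $\lambda>0$. By \eqref{eq:sys}, $A$ is proportional to $\lambda$, and $D$ and $\beta$ are affine in $\lambda$. Then $\lambda F$ and $\lambda\zeta$ are polynomials of degree at most two in $\lambda$. Thus
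\[
\mathcal P(\tau,\lambda):=\lambda w(\tau)=e_0(\tau)+e_1(\tau)\lambda+e_2(\tau)\lambda^2,
\]
with analytic coefficients. By \eqref{eq:small}, the discriminant is $e_1^2-4e_0e_2=\tau^4/(16\eta^2)+O(\tau^5)$. So it vanishes at only countably many $\tau>0$. At each of them $\mathcal P(\tau,\cdot)$ has at most two roots, because $\mathcal P(\tau,1)>0$.

At every other zero of $\mathcal P$ with $\tau>0$, we have $\partial_\lambda\mathcal P\ne0$. These zeros lie on countably many analytic graphs $\lambda=\psi(\tau)$. If moreover $\partial_\tau\mathcal P=0$, then $\lambda$ is a critical value of $\psi$. An analytic function on an interval has countably many critical values. So each ray contains only countably many irregular parameters. The irregular set is $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null.
\end{proof}

\section{Examples}\label{sec:ex}

In this section the drift is constant, and a \emph{critical time} is a maximizer of $U(T-\cdot)$ on $[0,T]$. We show that immediate, delayed and partial disclosure all occur.

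\begin{proposition}\label{prop:ex}
Consider the mean field problem with constant drift.
\begin{enumerate}
\item[(i)] If $\eta^B=\eta$, the only critical time is $0$. The same holds if $\eta^B<\eta$ and $b$ is small enough, the other parameters being fixed.
\item[(ii)] There are parameters with $\eta^B<\eta$ for which all critical times lie in $(0,T)$.
\item[(iii)] There is a nonempty open set of parameters $(T,b,\eta,\phi,a,\eta^B,\phi^B,a^B)$, with $\eta^B>\eta$, on which all critical times lie in $(0,T)$ and the following holds. If $\mu_0$ is Gaussian and $\varepsilon\Var\mu_0$ is large enough, there are $0<t_1\le t_2<T$ such that every optimal control satisfies
\[
0<P<\bar P\quad\text{on }(0,t_1),\qquad P=0\quad\text{on }(t_2,T).
\]
In particular, no all-or-nothing disclosure is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply the identity in the proof of Lemma \ref{lem:ver} with horizon $\tau$, drift $\mu\equiv1$ and zero initial inventories. Writing $\nu^B=p'+q'$, we get
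\begin{equation}\label{eq:U}
U(\tau)=(\eta-\eta^B)\int_0^\tau q'^2+\max_{p\in H^1,\ p(0)=0}\Big\{\ell(p)-\int_0^\tau(\eta^Bp'^2+\phi^Bp^2)-a^Bp(\tau)^2\Big\}.
\end{equation}
Here $\ell(p)=\int_0^\tau\{p(1+bq')-2\eta^Bp'q'\}$, and
\[
2\eta q''+bq'-2\phi q+1=0,\qquad q(0)=0,\qquad \eta q'(\tau)+aq(\tau)=0 .
\]
These formulas remain valid for $\phi=0$ or $a^B=0$, and $U$ is continuous in the parameters up to these values. When $b=0$, with $\lambda=\eta^B/\eta$, integration by parts gives
\begin{equation}\label{eq:ell}
\ell(p)=\int_0^\tau(1-\lambda+2\lambda\phi q)\,p+2\lambda a\,q(\tau)p(\tau).
\end{equation}

(i) The case $\eta^B=\eta$ follows from Lemma \ref{lem:gen}. Let $\lambda<1$ and $b=0$. In reversed time,
\[
x(s):=q(\tau-s)=\int_s^\tau h(u)e^{-\int_s^ug}\,du\ge0,\qquad \partial_\tau x(s)=h(\tau)\chi(s),\qquad \chi(s):=e^{-\int_s^\tau g}.
\]
So the weights in \eqref{eq:ell}, read in reversed time, are nonnegative and nondecreasing in $\tau$. Restricting to $p\ge0$ and extending competitors by zero, we see that the maximum in \eqref{eq:U} is nondecreasing in $\tau$.

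The function $x'+h(\tau)\chi$ solves $\eta f''=\phi f$, is positive at $0$ and vanishes at $\tau$. It is therefore nonnegative on $[0,\tau]$. As $\chi'\ge0$,
\[
\frac d{d\tau}\int_0^\tau x'^2=h(\tau)^2+2h(\tau)\int_0^\tau x'\chi'\ge h(\tau)^2\chi(0)^2>0 .
\]
Hence $w>0$ on $(0,\infty)$. By \eqref{eq:small}, $w(\tau)/\tau^2$ extends to a positive function on $[0,T]$. This persists for small $b$ by continuity.

(ii) For a small $\rho>0$, take $b=2\eta$, $\phi=0$, $a=\eta\rho^3$, $\phi^B=\eta^B\rho^2$ and $a^B=0$. Then
\[
1+bq'(t)=c_\tau e^{-t},\qquad c_\tau=\frac{1+\rho^3\tau}{e^{-\tau}+\rho^3(1-e^{-\tau})}.
\]
Substituting $p=u/\eta^B$ in \eqref{eq:U} shows that, as $\eta^B\to0$,
\[
\eta^BU(\tau)\longrightarrow c_\tau^2\,\mathcal M(\tau),\qquad \mathcal M(\tau)=\max_{u(0)=0}\int_0^\tau(ue^{-t}-u'^2-\rho^2u^2)\,dt .
\]
The maximum equals $\frac12\int_0^\tau ue^{-t}dt$, where $u$ is the maximizer,
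\[
u(t)=\frac1{2(1-\rho^2)}\Big(\cosh\rho t-\tanh(\rho\tau)\sinh\rho t-e^{-t}-\frac{e^{-\tau}\sinh\rho t}{\rho\cosh\rho\tau}\Big).
\]
For $\tau=n/\rho$ with $n\in\{1,2\}$, this gives
\[
\rho^6c_\tau^2\,\mathcal M(\tau)=\frac18-\frac\rho4\tanh n+O(\rho^2).
\]
Choose $\rho$ small, then $\eta^B$ small, then $\phi,a^B>0$ small. We obtain $U(1/\rho)>\max\{0,U(2/\rho)\}$, and $T=2/\rho$ proves (ii).

(iii) Start from $b=\phi=0$ and $\eta^B=\eta$. The first part of the proof of Lemma \ref{lem:gen} still applies, so $U(1)>0$. Fix $\eta^B>\eta$ close enough to $\eta$ to keep this inequality. The function $q'$ is affine with slope $-1/(2\eta)$, and $0\le aq(\tau)\le\tau/4$. So $\int_0^\tau q'^2\ge\tau^3/(48\eta^2)$, while \eqref{eq:ell} bounds the maximum in \eqref{eq:U} by $O(\tau^2)$ for large $\tau$. Hence $U(\tau_2)<0$ for some $\tau_2>1$. Both inequalities persist for small $b,\phi>0$, which we now fix.

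As $\tau\to\infty$, $g$ converges to a limit larger than $b/(2\eta)$, and $A\to\sqrt{\eta^B\phi^B}$. Each of $h,D,\beta,F,\zeta$ then solves, in turn, a linear equation whose damping rate has a positive limit and whose source converges. So these functions converge, and their derivatives tend to zero. Evaluating \eqref{eq:HJ} at $m=1$, $q=h/g$ and $p=1/(2\phi^B)$ gives $\liminf w\ge1/(4\phi^B)$. Thus $U\to+\infty$, and there is $T>\tau_2$ with
\[
U(1)>0>U(T),\qquad w(T)>0 .
\]
These conditions are open, and they place all critical times in $(0,T)$.

Now let $\varepsilon>0$ and put $z=\varepsilon\Pi(0,y)$. Then $k(t,y)=(1+zT)^2/(1+zt)^2$. As $y\to0$, $G(\cdot,y)$ converges uniformly to $U(T-\cdot)$. So for small $y$, all its maximizers lie in a fixed interval $[t_1,t_2]\subset(0,T)$.

On the other hand, $\omega\ge c>0$ on some interval $[0,t_0]$. For $s\ge t_0$,
\[
\int_0^s\frac{\omega(t)}{(1+zt)^2}\,dt\ge\frac{ct_0}{1+zt_0}-\frac{T\|\omega\|_\infty}{(1+zt_0)^2}.
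\]
So for large $z$ this integral is positive for all $s\in(0,T]$. Since $z=\varepsilon\Var\mu_0$ at $y=\bar y$, the only maximizer of $G(\cdot,y)$ is $0$ when $\varepsilon\Var\mu_0$ is large and $y$ is near $\bar y$.

By Theorem \ref{thm:mf}(i), every optimal control therefore has $y_P<\bar y$ on $(0,T]$, $y_P>0$ on $[0,t_1)$, and $y_P=0$ on $(t_2,T]$. This is the claim.
\end{proof}

\begin{remark}
We derived our coefficients independently of \cite{BCY}, and they differ from the ones printed there. For $a=\eta=\phi$ and $b=0$, \eqref{eq:gh} gives $2\eta h(\tau)=1-e^{-\tau}$. The corresponding coefficient in \cite[Section 6]{BCY} is $e^\tau-1$; the two arguments of their kernel $\Gamma$ appear to be interchanged. Their numerical example has $\eta^B<\eta$ and small $b$. By Proposition \ref{prop:ex}(i), its critical time is $0$ rather than the interior value reported. Parts (ii) and (iii) confirm their claim that interior critical times exist.
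\end{remark}

\section{Conclusion}

Under \eqref{H}, the broker's problem splits into a linear-quadratic hedging problem and a family of timing problems, one for each level of the traders' error. The best dates are ordered, so a single control realizes all of them. This solves the problem for any permanent impact, with a continuum of traders or with $N\ge b/(2a)$ of them. It also shows that learning from the price can make partial disclosure necessary.

Two cases remain incomplete. If $\varepsilon>0$ and the prior is not Gaussian, the bound \eqref{eq:layer} still holds, but we do not determine the optimum. If $\varepsilon=0$ and $\gamma>0$, our upper bound on the loss of the mean field control is only $C/N$. The closed-loop Nash problem raised in \cite{BCY} is not addressed here.

\end{document}
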